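\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE\bf Exact Convergence Rates for Distributed Resource Allocation\\ with Uncertain Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a network of nodes that must meet a total demand at least cost, when the links change over time and the demand is seen only through noisy measurements. For convex costs, Doan and Beck bounded the expected dual error of a distributed Lagrangian method after $k$ rounds by $\mathcal O(\ln k/((1-\delta)\sqrt k))$, where $1-\delta$ is a spectral gap. The best general bounds since then are of order $1/\sqrt k$. We give a distributed method, with nothing to tune, whose error at almost every demand is $(\frac12\tr(H\Sigma)+o(1))/k$. Here $H$ is the Hessian of the optimal cost as a function of the demand, and $\Sigma$ is the covariance of the total noise. The costs need not be smooth or strongly convex, and the constant does not depend on the network. We prove that no method, even a centralized one, improves this constant on a set of demands of positive measure. We also determine the largest possible Hausdorff dimension of the demands with a given slower rate and, for a single resource, the exact worst-case constant. The $1/k$ rate persists when costs and capacities are random. Two economic dispatch examples show that no stepsize schedule gives this rate for the earlier method.
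\end{abstract}

\section{Introduction}\label{sec:intro}
Many allocation tasks over a network of $n$ nodes can be written as
\begin{equation*}
{\sf P}:\qquad \underset{x_1,\ldots,x_n}{\text{minimize}}\ \sum_{i=1}^n f_i(x_i)
\qquad\text{subject to}\quad x_i\in\X_i,\quad \sum_{i=1}^n x_i=b:=\sum_{i=1}^n b_i .
\end{equation*}
The set $\X_i\subset\R^d$ is compact and convex, the cost $f_i$ is convex and continuous on $\X_i$, and both are private to node $i$. The case $d=1$ is economic dispatch, in which generators of limited capacity share a load $b$. There is no coordinator. In each round a node can talk only to its neighbors in a graph that changes with time.

We study the model of uncertainty of Doan and Beck \cite{DB}. Node $i$ does not know $b_i$, and receives one unbiased measurement of it per round. The accuracy of a price $y$ is measured by $q(y)-q^*$, where $q$ is the dual objective of ${\sf P}$. Our aim is to find out how fast this error can decay.

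\subsection{Related work}
The main rate theorem of \cite{DB} (Theorem 3 there) treats $d=1$. It bounds the expected error of a distributed stochastic subgradient method on the dual by $\mathcal O(\ln k/((1-\delta)\sqrt k))$. Almost sure convergence in a related noisy model was studied in \cite{YLH}. Olshevsky \cite{Ol} showed that subgradient steps $k^{-a}$ with $a\in(1/2,1)$ eventually give a network-independent rate $k^{a-1}$, and that network independence can fail for $a=1/2$.

The strongest general result we know for time-varying networks is due to Divilkovskiy and Gasnikov \cite{DG}, building on \cite{KBGF}. For $G$-Lipschitz functions, oracle noise $\sigma_0$, solution norm $R$ and network condition number $\chi$, they reach accuracy $\epsilon$ with $\mathcal O(\chi GR/\epsilon)$ exchanges and $\mathcal O((G+\sigma_0)^2R^2/\epsilon^2)$ oracle calls. With one measurement per round, this is a rate of $1/\sqrt k$. Their matching lower bounds choose a new instance for each accuracy. The rate $1/\sqrt k$ is also the one proved in \cite{BCCP} for the last iterate of the centralized subgradient method on the line with additive noise.

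In centralized stochastic optimization, efficient asymptotic constants are known under structural hypotheses. These include smoothness and second-order conditions \cite{PJ,SDR,DR}, or an active smooth manifold \cite{DDJ}. Yang and Yuan \cite{YY} obtain fast local rates for linear stochastic problems under quadratic growth, and Zhu et al.\ \cite{ZCDL} adapt to a univariate convex function up to logarithms. The principle that almost every linear perturbation of a convex problem is well behaved is also known \cite{DL}. We use it through Alexandrov's theorem, since the demand is a linear perturbation of the dual.

\subsection{Contribution of this work}
We keep the problem, the network model and the error measure of \cite{DB}, and we change the algorithm. In each round a node takes one measurement, solves at most one local Lagrangian subproblem, and broadcasts $d+1$ numbers. It needs no information on $n$, the connectivity, the noise level or the size of the optimal price. We prove the following.
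\begin{itemize}
\item For all convex costs and almost every demand, the expected error is $\mathcal O(1/k)$. For identically distributed noise it equals $(\frac12\tr(H\Sigma)+o(1))/k$, and this constant is optimal.
\item For $0<s<1$, the error is $\mathcal O(k^{-(1+s)/2})$ outside a set of demands of Hausdorff dimension at most $d-1+s$. For suitable costs, no method has an exceptional set of smaller dimension.
\item At every demand the error is $\mathcal O(1/\sqrt k)$, with a leading term that is free of the network. For $d=1$ the method attains the exact asymptotic minimax constant.
\item An exact $1/k$ law continues to hold when costs and capacities are random as well.
\end{itemize}
Section \ref{sec:det} describes a solver for known demands. Section \ref{sec:sto} contains the main results. Section \ref{sec:case} compares our method with that of \cite{DB}, and Section \ref{sec:end} concludes. The proofs for Sections \ref{sec:det} and \ref{sec:sto} are in the Appendix.

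\begin{notation}
Norms are Euclidean or spectral, $\Ball(z,a)$ is a closed ball, and $\Phi$ is the standard normal distribution function. The symbol $C_d$ denotes constants that depend only on $d$. A sequence is \emph{negligible} if it is $\mathcal O(k^{-p})$ for every $p$. All selections of minimizers are measurable.
\end{notation}

\section{Distributed Lagrangian Cutting Methods}\label{sec:det}
We first need a solver for known demands. It combines the ellipsoid method \cite{GLS}, average and maximum consensus, and primal recovery by accuracy certificates \cite{NOR}. For $d=1$ it is a bisection on the price, an idea used for dispatch in \cite{Xing}. We regard this solver as a tool and claim no novelty for its ingredients.

\subsection{Main Algorithm}
Let $\Y=\X_1+\cdots+\X_n$. Let $V(z)$ be the optimal value of ${\sf P}$ when the total demand is $z$, with $V=+\infty$ outside $\Y$. The function $V$ is convex. The dual objective at demand $z$, written for minimization, is
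\begin{equation*}
q_z(\lambda)=\lambda^Tz+\sum_{i=1}^n\max_{x\in\X_i}\{-f_i(x)-\lambda^Tx\}
=\max_{z'\in\Y}\{\lambda^T(z-z')-V(z')\}.
\end{equation*}
Hence for $z\in\Y$,
\begin{equation}\label{eq:gap}
\Gamma_z(\lambda):=q_z(\lambda)+V(z)\ge0,\quad\text{with equality if and only if }-\lambda\in\partial V(z).
\end{equation}

\begin{assump}\label{as:slater}
The demand $b$ lies in $\inte\Y$.
\end{assump}
For $d=1$ this is the Slater condition of \cite{DB}, apart from the trivial case in which every $\X_i$ is a point. We write $q=q_b$ and $q^*=\min q$. Since $\partial V(b)\neq\emptyset$, we have $q-q^*=\Gamma_b$.

In round $k$, node $i$ puts weight $a_{ij}(k)$ on the message of node $j$. We write $A(k)=[a_{ij}(k)]$ and use the network conditions of \cite{DB}.
\begin{assump}\label{as:conn}
The graphs are undirected. For some integer $B$ and all $l\ge0$, the union of the graphs of rounds $lB,\ldots,(l+1)B-1$ is connected.
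\end{assump}
\begin{assump}\label{as:weights}
Each $A(k)$ is doubly stochastic. For some $\beta>0$, we have $a_{ij}(k)\ge\beta$ if $j=i$ or $j$ is a neighbor of $i$ in round $k$, and $a_{ij}(k)=0$ otherwise.
\end{assump}
The network enters our analysis only through the least positive integer $\tau$ such that
\begin{equation}\label{eq:tau}
\big\|A(k+\tau-1)\cdots A(k)-\tfrac1n\mathbf 1\mathbf 1^T\big\|\le e^{-1}\qquad\text{for all }k.
\end{equation}
Each block of $B$ rounds in Assumption \ref{as:conn} multiplies the squared distance to consensus by at most $1-\beta/(2n^2)$ \cite{NOOT}, so $\tau=\mathcal O(Bn^2/\beta)$. If all second singular values are at most $\delta<1$, then $\tau\le\lceil1/(1-\delta)\rceil$.

Algorithm \ref{alg:det} takes $2NM$ rounds. Each node keeps its own copy of $E_t,\lambda_t,\hat g_t,\hat\varphi_t$, and all nodes break ties by the same rule.

\begin{algorithm}
\caption{Distributed Lagrangian Cutting Method}\label{alg:det}
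1. \textbf{Initialize}: Given $R\ge1$, integers $N,M\ge1$ and a local demand $z_i$, node $i$ sets $E_1=\Ball(0,R)$.\\
2. \textbf{Iteration}: For $t=1,\ldots,N$, node $i$ does the following.
\begin{itemize}
\item Let $\lambda_t$ be the center of $E_t$. Compute $x_i^t\in\arg\min_{x\in\X_i}\{f_i(x)+\lambda_t^Tx\}$ and set $w_i=(z_i-x_i^t,\,f_i(x_i^t))$.
\item For $M$ rounds, set $w_i\leftarrow\sum_ja_{ij}(k)w_j$. For $M$ further rounds, replace $w_i$ by the coordinatewise maximum of $\{w_j:a_{ij}(k)>0\}$. Call the result $(\hat g_t,\hat\varphi_t)$.
\item If $\|\lambda_t\|\le R$, call $t$ \emph{productive} and set $v_t=\hat g_t$. Otherwise set $v_t=\lambda_t$. Let $E_{t+1}$ be the ellipsoid of least volume containing $\{\lambda\in E_t:v_t^T(\lambda-\lambda_t)\le0\}$.
\end{itemize}
3. \textbf{Output}: The price $y_i=\lambda_t$, for the productive $t$ that minimizes $\lambda_t^T\hat g_t-\hat\varphi_t$. The allocation $\hat x_i=\sum_t\pi_tx_i^t$, where the probability vector $\pi$ on the productive steps minimizes $\sum_t\pi_t\hat\varphi_t+R\|\sum_t\pi_t\hat g_t\|$.
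\end{algorithm}

\subsection{Convergence Analysis}
\begin{lem}\label{lem:solver}
Let Assumptions \ref{as:conn} and \ref{as:weights} hold. Let $z=\sum_iz_i$, let $D\ge\sum_i\max_{x\in\X_i}(\|z_i-x\|+|f_i(x)|)$, and put
\[
\varepsilon=6RD\big(e^{-N/(2d^2)}+ne^{-\lfloor M/\tau\rfloor}\big).
\]
Then the outputs of Algorithm \ref{alg:det} satisfy $\|y_i\|\le R$, $\hat x_i\in\X_i$, and
\begin{itemize}
\item[(a)] $q_z(y_i)\le\min_{\|\lambda\|\le R}q_z(\lambda)+\varepsilon$ for every $i$;
\item[(b)] $\sum_if_i(\hat x_i)+R\,\|\sum_i\hat x_i-z\|\le V(z)+\varepsilon$.
\end{itemize}
\end{lem}

\section{Distributed Stochastic Lagrangian Cutting Methods}\label{sec:sto}
\subsection{Main Algorithm}
From now on, node $i$ sees only $\ell_i(k)=b_i+\eta_i(k)$ in round $k$.
\begin{assump}\label{as:noise}
The vectors $(\eta_1(k),\ldots,\eta_n(k))$, $k\ge0$, are independent and have mean zero. There are constants $c_i>0$ with $\|\eta_i(k)\|\le c_i$ almost surely.
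\end{assump}
Independence between nodes is not required. We put $\eta(k)=\sum_i\eta_i(k)$, $c=\sum_ic_i$ and $\sigma^2=\sup_k\E\|\eta(k)\|^2$. We call the noise \emph{i.i.d.} if its law does not depend on $k$, and then $\Sigma$ denotes the covariance of $\eta(k)$.

Algorithm \ref{alg:sto} repeatedly solves ${\sf P}$ for the sample means. Its epochs are long enough to make the solver's error negligible. They are also a vanishing fraction of the elapsed time, so the output uses almost all of the data.

\begin{algorithm}
\caption{Distributed Stochastic Lagrangian Cutting Method}\label{alg:sto}
1. \textbf{Initialize}: Node $i$ keeps the running sum of its measurements. The first epoch starts in round $3$.\\
2. \textbf{Iteration}: In an epoch that starts in round $m$, the nodes run Algorithm \ref{alg:det} with
\[
z_i=\frac1m\sum_{t=0}^{m-1}\ell_i(t),\qquad R=m,\qquad N=\lceil2d^2\ln^2m\rceil,\qquad M=\Big\lceil\frac m{N\ln m}\Big\rceil .
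\]
The next epoch starts when this one ends.\\
3. \textbf{Output}: In round $k$, $y_i(k)$ and $x_i(k)$ are the price and the allocation from the last completed epoch.
\end{algorithm}

Throughout, $m=m(k)$ is the starting round of the last completed epoch. An epoch lasts at most $2m/\ln m+2N$ rounds, so
\begin{equation}\label{eq:m}
m(k)=k\,\big(1-\mathcal O(1/\ln k)\big),
\end{equation}
with a constant that depends only on $d$.

\subsection{Convergence Analysis}
We call $b\in\inte\Y$ \emph{regular} if there is a matrix $H=H(b)\succeq0$ such that
\begin{equation}\label{eq:taylor}
V(b+e)=V(b)+\nabla V(b)^Te+\tfrac12e^THe+o(\|e\|^2)\qquad\text{as }e\to0 .
\end{equation}
By Alexandrov's theorem, Lebesgue almost every demand is regular, whatever the convex costs are. The matrix $H$ may be singular, and $V$ need not be differentiable throughout any neighborhood of $b$. At a regular demand the dual optimizer $\lambda^*=-\nabla V(b)$ is unique. Our main result is the following.

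\begin{thm}\label{thm:main}
Let Assumptions \ref{as:slater}--\ref{as:noise} hold with i.i.d.\ noise. At every regular demand $b$, and hence at almost every demand, the outputs of Algorithm \ref{alg:sto} satisfy the following for every node $i$.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{k\to\infty}k\,\big(\E[q(y_i(k))]-q^*\big)=\tfrac12\tr(H\Sigma)$.
\item[(b)] Almost surely $y_i(k)\to\lambda^*$, and $\limsup_k k\,(q(y_i(k))-q^*)/\ln\ln k$ is at most the largest eigenvalue of $H\Sigma$.
\item[(c)] The mean imbalance $\E[\sum_jx_j(k)]-b$ is negligible, $k\,\E\|\sum_jx_j(k)-b\|^2\to\sigma^2$, and
\[
\lim_{k\to\infty}k\,\Big(\E\Big[\sum_jf_j(x_j(k))\Big]-V(b)\Big)=\tfrac12\tr(H\Sigma).
\]
\end{itemize}
\end{thm}

We next give finite-time bounds, which also cover the irregular demands. Fix a ball $\Ball(b_0,r)$ that contains $b$ and satisfies $\Ball(b_0,10r)\subset\inte\Y$. Let $L$ be the largest norm of a subgradient of $V$ on $\Ball(b_0,10r)$, and let $\Lambda\le2L$ be the diameter of the set of these subgradients. Define
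\begin{align*}
D&=c+\sum_i\max_{x\in\X_i}\big(\|b_i-x\|+|f_i(x)|\big),\\
\rho(m)&=6mD\Big(m^{-\ln m}+ne^{-\lfloor M/\tau\rfloor}+e^{-mr^2/(2c^2)}\Big),\\
K_s(b)&=\sup_{0<\|e\|\le r}\frac{V(b)-2V(b+e)+V(b+2e)}{\|e\|^{1+s}},\qquad 0\le s\le1 .
\end{align*}
Since $M$ is at least of order $m/(d^2\ln^3m)$, the remainder $\rho(m)$ is negligible.

\begin{thm}\label{thm:finite}
Let Assumptions \ref{as:slater}--\ref{as:noise} hold. For every node $i$, every $s\in[0,1]$ and every $k$ with $m=m(k)\ge2L$, Algorithm \ref{alg:sto} satisfies
\begin{equation}\label{eq:finite}
\E[q(y_i(k))]-q^*\le K_s(b)\Big(\frac{\sigma^2}m\Big)^{(1+s)/2}+2\rho(m).
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1)$, we have $K_1(b)\le C_d\Lambda/(\epsilon r)$ outside a fraction $\epsilon$ of the volume of $\Ball(b_0,r)$.
\item[(b)] For $0<s\le1$, the set $\{b:K_s(b)=\infty\}$ has $(d-1+s)$-dimensional Hausdorff measure zero.
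\item[(c)] $K_0(b)\le\Lambda$ for every $b$. If $d=1$ and the noise is i.i.d.\ with $\sigma>0$, then also
\begin{equation}\label{eq:kappa}
\E[q(y_i(k))]-q^*\le\Big(1+\frac1m\Big)\Big(\kappa+\Big(\frac{c^2}{\sigma^2m}\Big)^{1/4}\Big)\frac{\Lambda\sigma}{\sqrt m}+(1+m)\rho(m),
\end{equation}
where $\kappa=\max_{x>0}x\,\Phi(-x)\approx0.17$.
\end{itemize}
\end{thm}

With independent nodes, $\sigma^2\le\sum_ic_i^2$ grows at most linearly in $n$ for bounded $c_i$. The network appears only in $\rho(m)$. For $p\ge1$, its term $ne^{-\lfloor M/\tau\rfloor}$ is below $m^{-p}$ once $m$ exceeds a constant times $d^2\tau(\ln n+p\ln m)\ln^3m$. The transient due to the network is thus linear in $\tau$, up to logarithms. We make no claim of improvement over \cite{DB} before $\rho(m)$ becomes small.

\begin{remark}
The proofs use \eqref{eq:tau} only within the current epoch. They therefore cover directed graphs with doubly stochastic weights. The value of $\tau$ may even grow with time: $\rho(m)$ stays negligible if $\tau=o(m/\ln^4m)$ in the epoch that starts in round $m$.
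\end{remark}

\subsection{Lower Bounds}
A lower bound must let the demand vary, because a method could guess the price of any single demand. Fix any i.i.d.\ noise that satisfies Assumption \ref{as:noise} with $\Sigma\succ0$, and fix a demand $b$. Write $\eta=\sum_i\ell_i-b$ and $\psi(\theta)=\ln\E e^{\theta^T\eta}$. Reweighting the law of $(\ell_1,\ldots,\ell_n)$ by $e^{\theta^T\eta-\psi(\theta)}$ gives total demand $z=b+\nabla\psi(\theta)$ and total covariance $\Sigma_z=\nabla^2\psi(\theta)$.

The map $\theta\mapsto z$ is a diffeomorphism near $0$. We thus obtain laws $P_z$ indexed by $z$ in a small open ball $\Z$ around $b$. Each $P_z$ satisfies Assumption \ref{as:noise} with bounds $2c_i$, and independent nodes remain independent. The family therefore stays within the noise model of \cite{DB}.

By a \emph{method} we mean any sequence of possibly randomized prices $y(k)$ computed from the first $k$ measurements of all nodes. It may know all costs, all capacities and the family $(P_z)$. Its error at demand $z$ is $\Risk_k(z)=\E_z[\Gamma_z(y(k))]$.

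\begin{thm}\label{thm:lower}
For the family above, the following hold.
\begin{itemize}
\item[(a)] For all costs with $\Z\subset\inte\Y$ and every method,
\[
\limsup_{k\to\infty}k\,\Risk_k(z)\ge\tfrac12\tr(H(z)\Sigma_z)\qquad\text{for almost every }z\in\Z.
\]
\item[(b)] For each $s\in(0,1)$ there are costs with $\Z\subset\inte\Y$ such that, for every method, the set
\[
\{z\in\Z:\ \limsup_kk^{(1+s)/2}\,\Risk_k(z)=\infty\}
\]
has Hausdorff dimension at least $d-1+s$.
\item[(c)] Let $d=1$ and $\Lambda>0$. There are costs with $\Z\subset\inte\Y$, for which the slopes of $V$ span an interval of length $\Lambda$, such that every method has $\liminf_k\sqrt k\,\sup_{|z-b|\le\sigma/\sqrt k}\Risk_k(z)\ge\kappa\Lambda\sigma$.
\end{itemize}
\end{thm}

The three parts match Theorem \ref{thm:main}(a), Theorem \ref{thm:finite}(b) and \eqref{eq:kappa}, respectively. So one distributed method is optimal in all three senses, even among centralized methods. Part (a) is in the spirit of Le Cam's theorem that superefficiency occurs only on null sets \cite[Ch.~8]{vdV}. Part (b) uses an infinite hypercube of alternatives, as do the lower bounds of \cite{AL}. The constant $\kappa$ is familiar from minimax regret in treatment choice \cite{HP,Te}.

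\subsection{Uncertain Costs and Capacities}
Renewable generation makes the supply side random too. Suppose that in round $k$ node $i$ observes a cost $f_i(\cdot\,;\omega_k)$, a set $\X_i(\omega_k)$ and a bounded load $\ell_i(\omega_k)$, where the $\omega_k$ are i.i.d. Assume that these data are measurable, are of the form allowed in ${\sf P}$ for each $\omega$, and satisfy
\[
\sum_i\max_{x\in\X_i(\omega)}\big(\|\ell_i(\omega)-x\|+|f_i(x;\omega)|\big)\le D
\]
for some constant $D$. The dual of minimizing expected cost subject to balance in expectation has the objective
\[
q(\lambda)=\E\,Q(\lambda;\omega),\qquad Q(\lambda;\omega)=\sum_i\max_{x\in\X_i(\omega)}\{\lambda^T(\ell_i(\omega)-x)-f_i(x;\omega)\}.
\]
Put $b=\E\sum_i\ell_i$, $q_z(\lambda)=q(\lambda)+\lambda^T(z-b)$, $V(z)=-\inf q_z$ and $\Y=\{V<\infty\}$. The convex function $V$ depends only on the law of the costs and capacities, and \eqref{eq:gap} still holds.

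We modify Algorithm \ref{alg:sto} in one place. Node $i$ stores its first $m$ observations, solves the local subproblem at $\lambda_t$ for each of them, and takes $w_i$ to be the average of the resulting vectors $(\ell_i-x,f_i(x))$. This requires growing memory and an amortized $\mathcal O(d^2\ln^3m)$ subproblems per round. The messages are unchanged in size.

\begin{thm}\label{thm:random}
In this model, let Assumptions \ref{as:conn} and \ref{as:weights} hold and let $b\in\inte\Y$ be regular. Let $g(\omega)\in\partial Q(\lambda^*;\omega)$ be a measurable selection with mean zero. Then parts (a) and (b) of Theorem \ref{thm:main} hold for the modified algorithm, with $\Sigma=\E[gg^T]$.
\end{thm}
Such a selection exists because $0\in\partial q(\lambda^*)=\E\,\partial Q(\lambda^*;\omega)$ \cite[Ch.~7]{SDR}. When only the loads are random, one can take $g=\eta$.

\section{Case Studies}\label{sec:case}
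We now show, on two dispatch problems that can be analyzed by hand, that a change of algorithm was necessary. The method of \cite{DB} is
\begin{equation}\label{eq:dslm}
v_i=\sum_ja_{ij}(k)\lambda_j(k),\qquad x_i\in\arg\min_{x\in\X_i}\{f_i(x)+v_ix\},\qquad\lambda_i(k+1)=v_i+\alpha(k)(x_i-\ell_i(k)).
\end{equation}
We let its output $y_i(k)$ be any convex combination of $\lambda_i(0),\ldots,\lambda_i(k)$, with the same weights at all nodes.

\begin{prop}\label{prop:dslm}
For every positive nonincreasing sequence $\alpha(k)$, there are costs, initial prices and an interval of demands on which the error of \eqref{eq:dslm} at some node is not $\mathcal O(1/k)$. This holds with $n=2$, $d=1$, $a_{ij}(k)=1/2$ and no noise.
\end{prop}
The next two subsections prove this for unbounded and for bounded $k\alpha(k)$, respectively.

\subsection{Economic dispatch with constant costs}
Let $f_1=f_2=0$, $\X_1=[2,3]$, $\X_2=[0,1]$, $b_1=0$ and $b_2=b\in[5/2,7/2]$. Then $q^*=0$ and $q(\lambda)\ge|\lambda|/2$. Start from $\lambda_1(0)=-\lambda_2(0)=2\alpha(0)$. Since
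\[
\lambda_1(t+1)-\lambda_2(t+1)=\alpha(t)(x_1-x_2+b)\ge3\alpha(t),
\]
we have $\lambda_1(t)-\lambda_2(t)\ge3\alpha(t)$ for all $t$. The errors of the two nodes therefore sum to at least $(y_1(k)-y_2(k))/2\ge3\alpha(k)/2$. This is not $\mathcal O(1/k)$ if $k\alpha(k)$ is unbounded.

The choices in \cite{DB} are $\alpha(t)=1/\sqrt{t+1}$ and weights proportional to $\alpha(t)$ for $t<k$. With them the sum is at least $\frac32\sum_{t<k}\alpha(t)^2/\sum_{t<k}\alpha(t)\ge\frac34\ln k/\sqrt k$. So the order proved in \cite{DB} is exact for that method on a whole interval of demands. On the same interval $K_1(b)=0$, and the error of Algorithm \ref{alg:sto} is negligible.

\subsection{Economic dispatch with quadratic costs}
Suppose now that $\alpha(k)\le a/(k+1)$ for some $a$. Let $f_i(x)=4ax^2$, $\X_i=[0,2]$, $b_i=b/2$ with $b\in[1,3]$, and $\lambda_i(0)=0$. Then $\lambda^*=-4ab$. The two prices remain equal, stay in $[\lambda^*,0]$, and satisfy
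\[
\lambda_i(k+1)-\lambda^*=\Big(1-\frac{\alpha(k)}{8a}\Big)(\lambda_i(k)-\lambda^*).
\]
The factor is at least $1-1/(8(k+1))$, so $y_i(k)-\lambda^*$ is at least a constant times $k^{-1/8}$. On $[\lambda^*,0]$ we have $q(\lambda)-q^*=(\lambda-\lambda^*)^2/(8a)$. The error is thus at least a constant times $k^{-1/4}$, which completes the proof of Proposition \ref{prop:dslm}.

\section{Concluding Remarks}\label{sec:end}
For allocation with noisy demand, the rate $1/\sqrt k$ reflects a worst case over demands. For any fixed convex costs, almost every demand admits the rate $1/k$, and a network with time-varying links attains the best centralized constant. Two questions remain. We do not know whether a single recursion without epochs has the same guarantees. For random costs, we have not shown that the constant in Theorem \ref{thm:random} is optimal, or that it can be reached without storing the observations.

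\appendix
\subsection{Preliminaries and Notation}
We use the following published results.
\begin{itemize}
\item[(F1)] The least-volume ellipsoid containing one half of an ellipsoid $E\subset\R^d$ has volume less than $e^{-1/(2d)}\vol E$ \cite[Sec.~3.1]{GLS}.
\item[(F2)] A finite convex function on an open convex set has an expansion \eqref{eq:taylor} at almost every point. Its distributional Laplacian is a nonnegative Radon measure \cite[Secs.~6.3--6.4]{EG}. For $V$ on $\inte\Y$ we call this measure $\mu$.
\item[(F3)] The mean $\xi$ of $m$ independent centered vectors of norm at most $c$ satisfies $\Prob(\|\xi\|>r)\le2e^{-mr^2/(2c^2)}$ \cite[Thm.~3.5]{Pi}.
\item[(F4)] (Van Trees inequality \cite{VT}.) Let $u$ have density $p(u)=\prod_ja^{-1}\cos^2(\pi u_j/(2a))$ on $[-a,a]^d$. Given $u$, let the data follow a smoothly parametrized exponential family with Fisher information $I(u)$. Then every estimator $\bar u$ satisfies $\E[(u-\bar u)(u-\bar u)^T]\succeq(\E I(u)+\pi^2a^{-2}\mathbf I)^{-1}$.
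\item[(F5)] Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \cite[Lemma~2.6]{Ts}.
\end{itemize}

For $\|e\|\le r$ and $0<|h|\le1$, define the second difference
\[
\Delta_h(e)=V(b)-V(b+e)+\frac{V(b+(1+h)e)-V(b+e)}h .
\]
In particular, $\Delta_1(e)$ is the numerator in the definition of $K_s(b)$. The first lemma transfers accuracy from an estimated demand to the true one. The second bounds $\Delta_1$ by the curvature measure $\mu$.

\begin{lem}\label{lem:three}
For every $\lambda$ and $0<h\le1$, we have $\Gamma_b(\lambda)\le\Delta_h(e)+(1+1/h)\Gamma_{b+e}(\lambda)$. For $-1\le h<0$ the reverse inequality holds.
\end{lem}
\begin{proof}
The function $z\mapsto\Gamma_z(\lambda)$ differs from $V$ by an affine function, so the two have the same second differences. That is,
\[
\Gamma_b(\lambda)=\Delta_h(e)+(1+1/h)\Gamma_{b+e}(\lambda)-\Gamma_{b+(1+h)e}(\lambda)/h .
\]
Now use $\Gamma_{b+(1+h)e}(\lambda)\ge0$.
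\end{proof}

\begin{lem}\label{lem:lap}
For $0<\|e\|\le r$ and $a=8\|e\|$, we have $\Delta_1(e)\le C_d\,a^{2-d}\mu(\Ball(b,a))$.
\end{lem}
\begin{proof}
Take $p\in\partial V(b)$ and put $W(x)=V(b+x)-V(b)-p^Tx\ge0$. Then $\Delta_1(e)=W(2e)-2W(e)\le W(2e)$. By convexity, $x^T\nabla W(x)\ge W(x)$ almost everywhere. Testing the Laplacian of $W$ against the $C^1$ function $(a^2-\|x\|^2)_+^2$ gives
\[
a^4\mu(\Ball(b,a))\ge4\int(a^2-\|x\|^2)_+\,x^T\nabla W(x)\,dx\ge3a^2\int_{\Ball(0,a/2)}W(x)\,dx .
\]
The ball $\Ball(2e,a/4)$ lies in $\Ball(0,a/2)$. By Jensen's inequality, the integral of $W$ over it is at least $W(2e)\vol\Ball(0,a/4)$.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:det}}
\begin{proof}[Proof of Lemma \ref{lem:solver}]
Put $\vartheta=e^{-N/(2d^2)}$ and $\gamma=ne^{-\lfloor M/\tau\rfloor}$. Step $1$ is productive, so the outputs are defined, $\|y_i\|\le R$ and $\hat x_i\in\X_i$. If $\gamma\ge1$, then (a) holds because $q_z$ is $D$-Lipschitz. In that case (b) holds because its left side is at most $2RD$ and $V\ge-D$. So assume $\gamma<1$.

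By \eqref{eq:tau}, a product of $M$ consecutive weight matrices is within $\gamma/n<1/n$ of $\mathbf 1\mathbf 1^T/n$ in norm. All its entries are therefore positive, and $M$ rounds of maximization give every node the same vector. By induction, all nodes hold the same $E_t,\lambda_t,\hat g_t,\hat\varphi_t$. Multiplying every $(\hat g_t,\hat\varphi_t)$ by $n$ changes neither the cuts nor the minimizers in the output step, and we do so for the analysis.

Let $g_t=z-\sum_ix_i^t$ and $\varphi_t=\sum_if_i(x_i^t)$. Then
\begin{equation}\label{eq:oracle}
g_t\in\partial q_z(\lambda_t),\qquad q_z(\lambda_t)=\lambda_t^Tg_t-\varphi_t .
\end{equation}
We apply the averaging bound to each coordinate, and use that the initial vectors satisfy $\sum_i\|w_i\|\le D$. This gives
\begin{equation}\label{eq:err}
\|(\hat g_t,\hat\varphi_t)-(g_t,\varphi_t)\|\le\gamma D,\qquad\|\hat g_t\|\le2D .
\end{equation}

We claim that for every $\lambda\in E_1$ there is a productive $t$ with
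\begin{equation}\label{eq:cert}
\hat g_t^T(\lambda_t-\lambda)\le4RD\vartheta .
\end{equation}
This is clear if $\hat g_t=0$ at some productive step. Otherwise all $v_t$ are nonzero, and (F1) gives $\vol E_{N+1}<\vartheta^d\vol E_1$. Hence some point $u$ of $(1-\vartheta)\lambda+\vartheta E_1\subset E_1$ lies in $E_t\setminus E_{t+1}$ for some $t$, so that $v_t^T(u-\lambda_t)>0$. This step is productive, since $\|\lambda_t\|>R\ge\|u\|$ would give $\lambda_t^T(u-\lambda_t)<0$. Therefore $\hat g_t^T(\lambda_t-\lambda)\le\hat g_t^T(u-\lambda)\le2D\cdot2R\vartheta$, as claimed.

By \eqref{eq:oracle}--\eqref{eq:cert}, this step satisfies $q_z(\lambda_t)-q_z(\lambda)\le4RD\vartheta+2RD\gamma$. At every productive step, $\lambda_t^T\hat g_t-\hat\varphi_t$ is within $2RD\gamma$ of $q_z(\lambda_t)$. The selection of $y_i$ thus loses at most a further $4RD\gamma$, which proves (a).

For (b), the minimax theorem gives
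\[
\min_\pi\Big\{\sum_t\pi_t\hat\varphi_t+R\Big\|\sum_t\pi_t\hat g_t\Big\|\Big\}=\max_{\|\lambda\|\le R}\ \min_{t\text{ productive}}(\hat\varphi_t-\lambda^T\hat g_t).
\]
For each $\lambda$, the step in \eqref{eq:cert} satisfies $\hat\varphi_t-\lambda^T\hat g_t\le-q_z(\lambda_t)+2RD\gamma+4RD\vartheta$, and $-q_z(\lambda_t)\le V(z)$. Replacing $(\hat g_t,\hat\varphi_t)$ by $(g_t,\varphi_t)$ at the minimizing $\pi$ costs at most $2RD\gamma$. Finally, $\sum_t\pi_tg_t=z-\sum_i\hat x_i$, and $\sum_t\pi_t\varphi_t\ge\sum_if_i(\hat x_i)$ by convexity.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:sto}}
Let $m=m(k)\ge2L$ and $y=y_i(k)$. Put $\xi=\frac1m\sum_{t<m}\eta(t)$ and $\Omega=\{\|\xi\|\le r\}$. The last completed epoch used the demand $z=b+\xi$, and Lemma \ref{lem:solver} holds for it with the negligible error
\[
\varepsilon_m=6mD\big(m^{-\ln m}+ne^{-\lfloor M/\tau\rfloor}\big).
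\]
On $\Omega$, the function $q_z$ has a minimizer of norm at most $L\le m$. Also, $q$ is $D$-Lipschitz and $\|y\|\le m$. Together with (F3), these facts give
\begin{equation}\label{eq:good}
\Gamma_{b+\xi}(y)\le\varepsilon_m\ \text{ on }\Omega,\qquad 0\le\Gamma_b(y)\le2mD\ \text{ always},\qquad\Prob(\Omega^c)\le2e^{-mr^2/(2c^2)} .
\end{equation}
Lemma \ref{lem:three} then yields
\begin{equation}\label{eq:master}
\E\,\Gamma_b(y)\le\E[\Delta_h(\xi)\mathbf 1_\Omega]+(1+1/h)\rho(m),\qquad0<h\le1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (a).} Fix $h$ with $0<|h|\le1$. By \eqref{eq:taylor},
\begin{equation}\label{eq:delta}
\Delta_h(e)=\tfrac12(1+h)e^THe+o(\|e\|^2).
\end{equation}
The remainder is bounded on $\|e\|\le r$. For each $\epsilon>0$ its absolute value is therefore at most $\epsilon\|e\|^2+C_\epsilon\|e\|^4$ there. We have $\E[\xi\xi^T]=\Sigma/m$ and $\E\|\xi\|^4=\mathcal O(m^{-2})$, and $\Prob(\Omega^c)$ is negligible. Hence
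\[
m\,\E[\Delta_h(\xi)\mathbf 1_\Omega]\to\tfrac12(1+h)\tr(H\Sigma).
\]
By Lemma \ref{lem:three} and \eqref{eq:good}, this limit is an upper bound on $\limsup m\,\E\Gamma_b(y)$ when $h>0$. It is a lower bound on $\liminf m\,\E\Gamma_b(y)$ when $h<0$. Let $h\to0$ and use \eqref{eq:m}.

\emph{Part (b).} By the Borel--Cantelli lemma, $\Omega$ almost surely occurs in all but finitely many epochs. For fixed $h>0$, Lemma \ref{lem:three} and \eqref{eq:delta} then give
\[
\Gamma_b(y)\le\tfrac12(1+h)\|H^{1/2}\xi\|^2+o(\|\xi\|^2)+o(1/m).
\]
By the law of the iterated logarithm in $\R^d$, almost surely $\|\xi\|^2=\mathcal O(\ln\ln m/m)$, and $\limsup m\|H^{1/2}\xi\|^2/(2\ln\ln m)$ is at most the largest eigenvalue of $H^{1/2}\Sigma H^{1/2}$. This matrix has the same eigenvalues as $H\Sigma$. Letting $h\downarrow0$ gives the rate. A finite convex function with a unique minimizer has compact sublevel sets, so $y\to\lambda^*$.

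\emph{Part (c).} Put $\zeta=\sum_jx_j(k)-z$ and $F=\sum_jf_j(x_j(k))$. On $\Omega$ we have $F\ge V(z+\zeta)\ge V(z)-L\|\zeta\|$. Lemma \ref{lem:solver}(b) then gives $(m-L)\|\zeta\|\le\varepsilon_m$. Since $m-L\ge\max\{1,L\}$, on $\Omega$ we obtain
\[
\|\zeta\|\le\varepsilon_m,\qquad|F-V(b+\xi)|\le\varepsilon_m .
\]
Off $\Omega$, the variables $\zeta$, $\xi$ and $F$ are bounded. As $\sum_jx_j(k)-b=\xi+\zeta$, the first two claims follow. For the third, expand $V(b+\xi)$ as in part (a). The linear term contributes a negligible amount because $\E\xi=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Inequality \eqref{eq:finite} follows from \eqref{eq:master} with $h=1$, since $\E\|\xi\|^{1+s}\le(\sigma^2/m)^{(1+s)/2}$.

\emph{Parts (a) and (b).} Take a smooth cutoff $0\le\phi\le1$ that equals $1$ on $\Ball(b_0,9r)$, is supported in $\Ball(b_0,10r)$, and has $\|\nabla\phi\|\le2/r$. For $p\in\partial V(b_0)$,
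\[
\mu(\Ball(b_0,9r))\le-\int\nabla\phi^T(\nabla V-p)\le C_d\Lambda r^{d-1}.
\]
Let $T>0$ and $S_T=\{b\in\Ball(b_0,r):K_s(b)>T\}$. By Lemma \ref{lem:lap}, each $b\in S_T$ has a radius $a\le8r$ with $a^{d-1+s}\le C_d\,\mu(\Ball(b,a))/T$. The Vitali covering lemma selects disjoint balls among these, with radii $a_j$, whose fivefold enlargements cover $S_T$. The selected balls lie in $\Ball(b_0,9r)$, so
\begin{equation}\label{eq:cover}
\sum_ja_j^{\,d-1+s}\le C_d\Lambda r^{d-1}/T .
\end{equation}
For $s=1$, this shows that $S_T$ fills at most a fraction $C_d\Lambda/(rT)$ of $\Ball(b_0,r)$, which is (a). The set $\{K_s=\infty\}$ lies in every $S_T$, so letting $T\to\infty$ in \eqref{eq:cover} gives (b). Countably many admissible balls cover $\inte\Y$.

\emph{Part (c).} For $p\in\partial V(b)$ and $p'\in\partial V(b+2e)$, convexity gives $\Delta_1(e)\le(p'-p)^Te\le\Lambda\|e\|$. Thus $K_0(b)\le\Lambda$.

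Now let $d=1$, so that $\mu=V''$. For $0\le x\le2r$, the function $V(b+x)$ equals an affine function plus $\int_{u>0}(x-u)_+\,\mu(b+du)$. Let $e,h>0$. The second difference of $x\mapsto(x-u)_+$ equals $u$ if $u\le e$. It equals $((1+h)e-u)/h\le u$ if $e<u<(1+h)e$, and it vanishes for larger $u$. The case $e<0$ is symmetric. Since $\mu((b-2r,b+2r))\le\Lambda$,
\begin{align*}
\E[\Delta_h(\xi)\mathbf 1_\Omega]&\le\int_{0<|u|<2r}|u|\,\Prob\big((1+h)\xi/u>1\big)\,\mu(b+du)\\
&\le(1+h)\frac{\Lambda\sigma}{\sqrt m}\ \max_\pm\ \sup_{x>0}\ x\,\Prob(\pm\sqrt m\,\xi/\sigma>x).
\end{align*}
Put $a=c/(\sigma\sqrt m)$. By the Berry--Esseen theorem, the last probability is at most $\Phi(-x)+a$. By Chebyshev's inequality it is at most $x^{-2}$. We use the first bound for $x\le a^{-1/2}$ and the second otherwise, and find that the supremum is at most $\kappa+\sqrt a$. Taking $h=1/m$ in \eqref{eq:master} gives \eqref{eq:kappa}.
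\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (a).} Suppose that the claim fails. By countable additivity, there are a rational $c_0$, an integer $k_0$ and a set $S\subset\Z$ of regular points, of positive measure, such that
\[
k\,\Risk_k(z)\le c_0<\tfrac12\tr(H(z)\Sigma_z)\qquad\text{for all }z\in S,\ k\ge k_0 .
\]
Let $z_0\in S$ be a Lebesgue density point of $S$, and put $H=H(z_0)$. Fix $a>0$, let $p$ be the density in (F4), and write $z=z_0+u/\sqrt k$. Let $p_k$ be $p$ conditioned on $z\in S$. Since $z_0$ is a density point, $p_k\to p$ in total variation.

Draw $u$ from $p_k$. Let $\bar u\in[-a,a]^d$ be its conditional mean given the data, and put $\bar z=z_0+\bar u/\sqrt k$. The function $z\mapsto\Gamma_z(y(k))-V(z)$ is affine, and $\Gamma_{\bar z}\ge0$. Hence
\[
c_0\ge k\,\E\,\Gamma_z(y(k))\ge k\,\E[V(z)-V(\bar z)]=\tfrac12\E[(u-\bar u)^TH(u-\bar u)]+o(1).
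\]
The last step applies \eqref{eq:taylor} at $z_0$, uniformly over the cube. The linear terms cancel, and the quadratic terms combine, because $\bar u$ is a conditional mean.

The quadratic form is bounded on the cube. Keeping the estimator $\bar u$ and replacing the prior $p_k$ by $p$ thus changes its expectation by $o(1)$. The Fisher information of $k$ observations about $u$ is $\Sigma_z^{-1}$, which tends to $\Sigma_{z_0}^{-1}$ uniformly on the cube. By (F4) and $H\succeq0$,
\[
c_0\ge\tfrac12\tr\big(H(\Sigma_{z_0}^{-1}+\pi^2a^{-2}\mathbf I)^{-1}\big).
\]
Letting $a\to\infty$ contradicts $z_0\in S$.

\emph{Preparation for parts (b) and (c).} Any continuous convex function $V$ on a closed ball $\Y$ is the value function of an instance of ${\sf P}$. Indeed, take $\X_i=\Y/n$ and $f_i(x)=V(nx)/n$, and apply Jensen's inequality. We choose $\Y$ with $\Z\subset\inte\Y$.

For $z,z'\in\Z$, put $J(z,z')=V(z)+V(z')-2V(\frac{z+z'}2)$. Then $\Gamma_z+\Gamma_{z'}=J(z,z')+2\Gamma_{(z+z')/2}\ge J(z,z')$. Consequently, every method satisfies
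\begin{equation}\label{eq:lecam}
\Risk_k(z)+\Risk_k(z')\ge J(z,z')\int\min(dP_z^{\otimes k},dP_{z'}^{\otimes k})\ge\tfrac12J(z,z')\,e^{-Ck\|z-z'\|^2}.
\end{equation}
Here we used (F5) and $\mathrm{KL}(P_z\|P_{z'})\le C\|z-z'\|^2$, which holds on the small ball $\Z$ because $\psi$ and $z\mapsto\theta$ are smooth.

\emph{Part (b).} For a small $r_0\le1$ and $j\ge1$, put
\[
w_j=2^{-j}/j^2,\qquad r_j=r_0(w_j/j)^{1/s},\qquad T_j=\sum_{l>j}r_l .
\]
Since $r_{j+1}/r_j\le2^{-1/s}<1/2$, there is $c_s>0$ with $r_j-T_j\ge c_sr_j$. Consider the random demand
\[
z=b+\Big(\sum_j\epsilon_jr_j,\ v\Big),
\]
where the $\epsilon_j\in\{0,1\}$ are independent fair digits and $v$ is independent and uniform on $[0,r_0]^{d-1}$. We take $r_0$ so small that always $z\in\Z$. Let $U_j$ consist of the $2^{j-1}$ numbers $\sum_{l<j}\epsilon_lr_l+(r_j+T_j)/2$, and define
\[
V(b+x)=\sum_{j\ge1}w_j\sum_{u\in U_j}|x_1-u| .
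\]
This function is convex and Lipschitz, because $\sum_j2^{j-1}w_j<\infty$.

Let $z'$ be obtained from $z$ by flipping digit $j$. A point of $U_j$ lies between the first coordinates of $z-b$ and $z'-b$, at distance at least $(r_j-T_j)/2$ from each. Hence $J(z,z')\ge c_sw_jr_j$. Put $k_j=\lceil r_j^{-2}\rceil$. Since $w_j\ge jr_j^s$ and $1\le k_jr_j^2\le2$, inequality \eqref{eq:lecam} gives a constant $c_1>0$ such that
\begin{equation}\label{eq:flip}
\max\{\Risk_{k_j}(z),\Risk_{k_j}(z')\}\ge c_1\,j\,k_j^{-(1+s)/2}\qquad\text{for all }j.
\end{equation}

Let $G_l$ be the event that $\Risk_{k_j}(z)<c_1jk_j^{-(1+s)/2}$ for all $j\ge l$. By \eqref{eq:flip}, $G_l$ is disjoint from its image under the flip of any digit $j\ge l$. On the other hand, $G_l$ can be approximated in probability by events that depend only on $v$ and finitely many digits. So the probability of its intersection with that image tends to $\Prob(G_l)$ as $j\to\infty$. It follows that $\Prob(G_l)=0$ for every $l$. Therefore $\limsup_kk^{(1+s)/2}\Risk_k(z)=\infty$ almost surely.

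It remains to bound the dimension. The $2^j$ sums $\sum_{l\le j}\epsilon_lr_l$ are at least $r_j$ apart, and $T_j<r_j$. A ball of radius $a\in[r_{j+1},r_j)$ thus contains $z$ with probability at most $C2^{-j}a^{d-1}$. For every $s'<s$, this is at most $C_{s'}a^{d-1+s'}$. By the mass distribution principle, any set that contains $z$ almost surely has Hausdorff dimension at least $d-1+s$.

\emph{Part (c).} Take $V(z)=\frac\Lambda2|z-b|$. Let $x\approx0.75$ attain the maximum that defines $\kappa$, and put $z_\pm=b\pm x\sigma/\sqrt k$. Then $J(z_+,z_-)=\Lambda x\sigma/\sqrt k$. The corresponding parameters are $\theta_\pm=\pm x/(\sigma\sqrt k)+\mathcal O(1/k)$, so $k(\psi(\theta_+)-\psi(\theta_-))\to0$.

The likelihood ratio test between $z_+$ and $z_-$ therefore compares $\sum_{t<k}(\sum_i\ell_i(t)-b)/(\sigma\sqrt k)$ with a threshold that tends to $0$. By the Berry--Esseen theorem, both of its error probabilities tend to $\Phi(-x)$. Their sum is the integral in \eqref{eq:lecam}. Hence $\max_\pm\Risk_k(z_\pm)\ge(\kappa-o(1))\Lambda\sigma/\sqrt k$.
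\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
We reduce to the additive case with $\xi=\frac1m\sum_{t<m}g(\omega_t)$, where $\|g\|\le D$. The reduction uses the fast concentration of nonnegative Bregman remainders, an idea from \cite{CLY}.

Let $\hat q=\frac1m\sum_{t<m}Q(\cdot\,;\omega_t)$. The proof of Lemma \ref{lem:solver}(a) uses only \eqref{eq:oracle}, the Lipschitz constant $D$, and $\sum_i\|w_i\|\le D$. All three hold for $\hat q$, so
\begin{equation}\label{eq:saa}
\hat q(y)\le\min_{\|\lambda\|\le m}\hat q(\lambda)+\varepsilon_m .
\end{equation}
Define $G(u)=\Gamma_b(\lambda^*+u)$ and
\[
\Psi(u;\omega)=Q(\lambda^*+u;\omega)-Q(\lambda^*;\omega)-g(\omega)^Tu\in[0,2D\|u\|].
\]
Then $\Psi(u;\cdot)$ has mean $G(u)$ and variance at most $2D\|u\|G(u)$. Its sample mean $\hat G(u)$ satisfies $\hat q(\lambda^*+u)-\hat q(\lambda^*)=\xi^Tu+\hat G(u)$.

By Bernstein's inequality, for fixed $u$ and $x=m^{1/8}$, with probability at least $1-2e^{-x}$,
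\[
|\hat G(u)-G(u)|\le2\sqrt{\frac{D\|u\|G(u)x}m}+\frac{4D\|u\|x}{3m}\le m^{-1/8}G(u)+3Dm^{-3/4}\|u\| .
\]
The functions $G$ and $\hat G$ are $2D$-Lipschitz, and $\Ball(0,2m)$ has an $m^{-2}$-net of $\mathcal O(m^{3d})$ points. Put $a=m^{-1/2}\ln m$. A union bound and (F3) give an event $\Omega'$, with $\Prob(\Omega'^c)$ negligible, on which $\|\xi\|\le a$ and
\begin{equation}\label{eq:uniform}
|\hat G(u)-G(u)|\le m^{-1/8}G(u)+3Dm^{-3/4}\|u\|+\mathcal O(m^{-2})\qquad\text{for all }\|u\|\le2m .
\end{equation}
We work on $\Omega'$ with $m$ large. All implied constants below are deterministic.

Let $u_1=y-\lambda^*$, and let $\lambda^*+u_2$ minimize $q_{b+\xi}$. Both $\lambda^*$ and $\lambda^*+u_2$ have norm at most $L\le m$. Comparing with $\lambda^*$ gives $\hat G(u_1)\le a\|u_1\|+\varepsilon_m$ by \eqref{eq:saa}, and also $G(u_2)\le a\|u_2\|$. With \eqref{eq:uniform}, both points satisfy
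\[
G(u_j)\le4a\|u_j\|+a^2 .
\]
By \eqref{eq:taylor}, there is a constant $C$ with $0\le\Gamma_{b+e}(\lambda^*+u)\le G(u)+u^Te+C\|e\|^2$ for all $u$ and all $\|e\|\le r$. Choosing $e$ of norm $5a$, opposite to $u$, gives $G(u)\ge5a\|u\|-25Ca^2$. Hence $\|u_j\|=\mathcal O(a)$ and $G(u_j)=\mathcal O(a^2)$ for $j=1,2$.

At these two points the right side of \eqref{eq:uniform} is $\mathcal O(m^{-9/8}\ln^2m)$. Comparing $y$ with $\lambda^*+u_2$ in \eqref{eq:saa} now yields
\[
\Gamma_{b+\xi}(y)=G(u_1)+\xi^Tu_1-G(u_2)-\xi^Tu_2=\mathcal O(m^{-9/8}\ln^2m)=o(1/m).
\]
The proofs of Theorem \ref{thm:main}(a) and (b) need only the bound $\Gamma_b(y)\le2mD$, which still holds, and an event with negligible complement on which $\|\xi\|\le r$ and $\Gamma_{b+\xi}(y)=o(1/m)$. They therefore apply with $\Omega'$ in place of $\Omega$.
\end{proof}

\end{document}
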